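# The Price of Scale Invariance for Bayesian Inference on Infinite Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hutter motivated his infinite tree mixture by scale invariance: when the data are rescaled into one half of the domain, the posterior on that half should be the original posterior. We determine how well priors with this property can predict, measured by their redundancy in bits on $n$ observations. Our lower bounds also cover a constant-factor relaxation that contains the tree mixture. For every positive $C^2$ density on $[0,1]$ whose logarithm is not affine, the best achievable redundancy is $(\frac2{45}+o(1))\log_2^2n$, even if the prior is designed for that density. For positive $C^2$ parametric families with nonzero Fisher information it is $(\frac1{10}+o(1))\log_2^2n$ at almost every parameter, whatever the dimension. Conversely, every predictor is matched by an exactly invariant prior within $(\frac1{8\alpha+2}+o(1))\log_2^2n$ bits on all densities that are bounded away from zero and $\alpha$-Hölder in the tree metric, $0<\alpha\le1$. This constant is optimal.

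## 1 INTRODUCTION

**Prediction.** Points arrive i.i.d. from a density $f$ on $[0,1)$, and each must be predicted from the earlier ones. The *redundancy* of a predictor is its expected total log-loss on the first $n$ points, minus that of $f$. A prior concentrated on $f$ has redundancy zero. A regular $d$-parameter family costs about $\frac d2\log n$ [Ris84, CB90]. Throughout, $\log=\log_2$.

**Scale invariance.** A tree prior halves the domain recursively and divides the mass of each cell at random between its halves. Hutter [Hut05] argued that without prior knowledge, both prior and posterior should be unchanged by zooming into a half. Pólya trees with the same law at every node satisfy this, but generate singular distributions. His tree mixture instead makes each cell uniform with probability $\frac12$ and otherwise recurses. It satisfies the requirement up to a factor 2, in a sense defined in Section 2. We ask how much better a prior can predict without giving up the requirement.

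**Earlier work.** The tree mixture is studied further in [Hut09]. Wong and Ma [WM10] use the same stopping mechanism in the optional Pólya tree, and Ma [Ma17] adds hidden states. Both prove weak consistency. Near-minimax or minimax supremum-norm rates are known for Hölder smoothness at most one [CR22, CM21], with priors that depend on the level and are truncated according to $n$. Castillo and Ročková [CR21] prove a logarithmic loss in supremum norm for Bayesian CART. These results concern particular constructions. We know of no earlier bound on the cost of the invariance requirement itself. Random measures that are stationary under zooming also occur in fractal geometry [Fur08].

**Our results.** The price of invariance is of order $\log^2n$, and we find its leading constants.

- One positive $C^2$ density, not of the form $ce^{tx}$, costs $\frac2{45}\log^2n$. The tree mixture pays at least order $n^{1/3}$ for it.
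- A positive $C^2$ parametric family with nonzero Fisher information costs $\frac1{10}\log^2n$ at almost every parameter.
- An arbitrary predictor can be matched at an extra cost of $\frac1{8\alpha+2}\log^2n$ on $\alpha$-Hölder densities bounded away from zero.

The upper bounds are attained by exactly invariant priors that do not depend on $n$. We do not claim that these priors are fast to compute.

**Ideas used.** Exact invariance makes the splits along each branch i.i.d., so the prior pays for every level separately. Level $l$ must be specified to precision about $2^{l/4}/\sqrt n$. This is the threshold of goodness-of-fit testing, and our rounding estimate adapts the second-moment argument from that field [Ing87, Pan08]. To make a finite tree invariant we complete partial injections to permutations, as in the classical proof that free groups are residually finite. We also use the minimax argument behind the redundancy–capacity theorem [Hau97].

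**Contents.** Section 2 defines invariance. Section 3 states the bounds and compares them with the tree mixture. Section 4 proves the lower bounds, and Section 5 constructs the matching priors. Section 6 gives a simpler exactly invariant prior with a fast exact algorithm. Section 7 concludes.

## 2 SCALE INVARIANT PRIORS

**Setup.** We identify $\Gamma=\{0,1\}^\infty$ with $[0,1)$ by binary expansion. A string $z$ of length $\ell(z)=l$ names a cell $\Gamma_z$ of length $2^{-l}$, and $\epsilon$ is the empty string. An array of *splits* $\theta_z\in[0,1]$ defines a distribution $q$ by $q(\Gamma_{z0})=\theta_zq(\Gamma_z)$. The subarray $\theta_{z*}=(\theta_{zy})_y$ describes the shape of $q$ inside $\Gamma_z$. A prior $\Pi$ is a law for the array. Its *root law* $G$ is the law of $\theta_\epsilon$.

A density $f$ has cell masses $f(\Gamma_z)$ and splits $\theta_z(f)=f(\Gamma_{z0})/f(\Gamma_z)$, with $0/0=\frac12$. For data $D=(x^1,\dots,x^n)$, we write $f(D)=\prod_if(x^i)$, and $n_z$ for the number of points in $\Gamma_z$. The *separation level* $m(D)$ is the first level at which all points lie in different cells.

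**Definition.** A prior is *$K$-invariant*, for $1\le K<\infty$, if for $b\in\{0,1\}$ and all measurable $A,B$,
$$\Pi[\theta_\epsilon\in A,\ \theta_{b*}\in B]\le K\,G(A)\,\Pi(B).\tag{1}$$
Thus, once the mass of a half is known, no set of shapes in that half is more than $K$ times as likely as it was on the whole domain. For $K=1$ equality holds, and we call $\Pi$ *exactly invariant*. A mixture of exactly invariant priors with a common root law is again exactly invariant.

**Relation to Hutter's requirement.** The case $K=1$ is the requirement in Section 2 of [Hut05]. To state this without conditioning on null events, let $D$ be a list of $n\ge0$ cells of any common level. Its likelihood $\Lambda_D(\theta)$ is the product of their masses. Prefixing the bit $b$ to every cell gives the rescaled data $bD$.

**Proposition 1.** *Suppose all splits lie in $(0,1)$ almost surely. Then $\Pi$ is exactly invariant if and only if, for all $b$ and $D$, the posterior law of $\theta_{b*}$ given $bD$ equals the posterior law of $\theta$ given $D$.*

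*Proof.* The likelihood of $0D$ is $\theta_\epsilon^n\Lambda_D(\theta_{0*})$. Under exact invariance the first factor integrates out, which gives the claim.

Conversely, $n=0$ gives $\theta_{0*}\sim\Pi$. Put $h_n(\theta_{0*})=E[\theta_\epsilon^n\mid\theta_{0*}]$. The two posteriors are proportional to $h_n\Lambda_D\,d\Pi$ and $\Lambda_D\,d\Pi$. Since $\Lambda_D>0$, each $h_n$ is almost surely constant. Moments determine laws on $[0,1]$, so $\theta_\epsilon$ is independent of $\theta_{0*}$. For $b=1$ use $1-\theta_\epsilon$. ∎

**Comparison to the tree mixture.** Let $\Pi_u$ be the point mass at the array with all splits $\frac12$, and let $U$ be the uniform law on $(0,1)$. Under Hutter's prior, $(\theta_\epsilon,\theta_{b*})$ has law
$$\tfrac12\,\delta_{1/2}\otimes\Pi_u+\tfrac12\,U\otimes\Pi .$$
Since $\Pi_u\le2\Pi$, this prior is 2-invariant. It is not exactly invariant: $q$ is uniform on $\Gamma$ with probability $\frac12$, but on $\Gamma_0$ with probability $\frac34$.

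With any stopping probability $u>0$ and any split law, the same argument gives $K=1/u$. Hidden-state trees as in [Ma17] are also covered, provided the transition and split laws are the same at all nodes and each state has initial probability at least $u$. Indeed, given $\theta_\epsilon$, the law of $\theta_{b*}$ is then a mixture of the laws started from the individual states, and each of those is at most $\Pi/u$.

**Branches.** Iterating (1) along the branch through a point $x$ gives, for any intervals $I_l$,
$$\Pi[\theta_{x_{1:l}}\in I_l\text{ for all }0\le l<L]\le K^L\prod_{l<L}G(I_l).\tag{2}$$
For $K=1$ the splits along every branch are i.i.d. Splits on different branches may still be dependent, and our constructions rely on this.

An exactly invariant prior other than $\Pi_u$ generates singular distributions almost surely. To see this, let $q_m$ be the level-$m$ histogram density of $q$. Then
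$$E\!\int\!\sqrt{q_m}=\Big(E\big[\sqrt{\theta_\epsilon}+\sqrt{1-\theta_\epsilon}\,\big]/\sqrt2\Big)^m\to0 .$$
Since $q_m$ converges almost everywhere to the density of the absolutely continuous part of $q$, Fatou's lemma shows that this part vanishes.

## 3 THE REDUNDANCY BOUNDS

**Notation.** A predictor $Q$ is any sequence of probability measures $Q_n$ on $\Gamma^n$. Its redundancy is $R_n(f,Q)=\mathrm{KL}(f^n\|Q_n)$, in bits. For a prior we use the evidence $P_\Pi^n=\int q^n\,d\Pi$ and write $R_n(f,\Pi)$. By the chain rule, this is the sum of the expected Kullback–Leibler losses of the first $n$ predictive distributions. In particular it is nondecreasing in $n$. We abbreviate
$$\lambda=\log n,\qquad \Delta_l=2^{l/4}/\sqrt n .$$

For $0<\alpha\le1$ and $M\ge1$, let $\mathcal F(\alpha,M)$ consist of the densities with $1/M\le f\le M$ and
$$|f(x)-f(y)|\le M2^{-\alpha\ell(z)}\quad\text{for all }z\text{ and }x,y\in\Gamma_z .$$
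These classes contain all positive $\alpha$-Hölder densities on $[0,1]$.

**Theorem 2 (one density).**

*(a) Let $f$ be a density that is positive and $C^2$ on some open interval, with $\ln f$ not affine there. Every $K$-invariant prior satisfies*
$$R_n(f,\Pi)\ge\tfrac2{45}\lambda^2-O(\lambda\log\lambda),$$
*where the constant depends only on $f$ and $K$.*

*(b) For every $f\in\mathcal F(1,M)$, some exactly invariant prior satisfies $R_n(f,\Pi)\le\frac2{45}\lambda^2+O(\lambda\log\lambda)$.*

**Theorem 3 (parametric families).** *Let $T\subseteq\mathbb R^d$ be open. Let $f_t$, $t\in T$, be positive densities such that $\ln f_t(x)$ is $C^2$ on $T\times[0,1]$ and the Fisher information is nonzero for almost every $t$.*

*(a) Every $K$-invariant prior satisfies $R_n(f_t,\Pi)\ge\frac1{10}\lambda^2-O(\lambda\log\lambda)$ for almost every $t$.*

*(b) One exactly invariant prior satisfies $R_n(f_t,\Pi)\le\frac1{10}\lambda^2+O(\lambda\log\lambda)$ for every $t$.*

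*The constants may depend on $t$ and $\Pi$.*

**Theorem 4 (arbitrary predictors).**

*(a) For every predictor $Q$ there is an exactly invariant prior $\Pi$ such that, for all $\alpha\in(0,1]$, all $M$ and all $f\in\mathcal F(\alpha,M)$,*
$$R_n(f,\Pi)\le R_n(f,Q)+\frac{\lambda^2}{8\alpha+2}+O_{\alpha,M}(\lambda\log\lambda).$$

*(b) For every $\alpha\in(0,1]$ there are a one-parameter family $(f_t)$ in some $\mathcal F(\alpha,M)$ and a predictor with $R_n(f_t,Q)=O(\lambda)$, such that every $K$-invariant prior satisfies $R_n(f_t,\Pi)\ge\frac{\lambda^2}{8\alpha+2}-O(\lambda\log\lambda)$ for almost every $t$.*

**Nonparametric classes.** Suppose a subset of $\mathcal F(\alpha,M)$ has minimax redundancy of larger order than $\lambda^2$. By Theorem 4(a), an exactly invariant prior is asymptotically minimax on it, including the leading constant. This applies to balls of $\beta$-smooth densities bounded away from zero, for any $\beta>0$. Their minimax redundancy has order $n^{1/(2\beta+1)}$ [YB99].

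**How far the tree mixture is from the optimum.** Hutter's prior has a second symmetry: its law is unchanged when the two halves of any one cell are exchanged. Assouad's hypercube argument [Ass83] shows that this symmetry is expensive.

**Proposition 5.** *If $\Pi$ has this exchange symmetry, and $f$ is positive, $C^1$ and nonconstant on some open interval, then $R_n(f,\Pi)=\Omega(n^{1/3})$.*

*Proof.* Choose a cell $J$ on which $f\le C$ and $|f'|\ge c>0$. For a subcell $\Gamma_z$ of length $h$, the statistic $n_{z0}-n_{z1}$ has mean at least $nch^2/4$ in absolute value, and variance at most $nCh$. By Chebyshev's inequality, for a suitable dyadic $h\asymp n^{-1/3}$ it has the sign of its mean with probability at least $\frac34$.

Let $\sigma$ consist of independent fair bits, one for each of the $|J|/h$ subcells. Form $f_\sigma$ by exchanging the halves of the subcells with $\sigma_z=1$. All $f_\sigma$ have the same redundancy. With $I$ denoting mutual information and $H$ binary entropy,
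$$R_n(f,\Pi)\ge I(\sigma;D)\ge\sum_zI(\sigma_z;D)\ge\frac{|J|}h\big(1-H(\tfrac14)\big).\qquad∎$$

## 4 LOWER BOUNDS

**Testing.** We use the following result [DGPP18, Theorem 2]. There is an absolute constant $C_0$ with this property. Let $p$ be a distribution on $k$ points, let $\varepsilon,\eta\in(0,1)$, and suppose
$$n\ge C_0\,\varepsilon^{-2}\big(\sqrt{k\log(1/\eta)}+\log(1/\eta)\big).\tag{3}$$
Then some test on $n$ samples, possibly randomized, accepts with probability at least $1-\eta$ under $p$. It accepts with probability at most $\eta$ under every distribution at total variation distance at least $\varepsilon$ from $p$.

**From branches to redundancy.** In this section put $L=\lfloor2\lambda\rfloor$ and $r_l=\lambda^5\Delta_l$. Let $f$ be a density bounded away from zero on a cell $J$. Let $I_l(x)$ be the closed interval of radius $r_l$ around $\theta_{x_{1:l}}(f)$, and define
$$\gamma_l=\frac1{|J|}\int_JG(I_l(x))\,dx .$$

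**Lemma 6.** *Let $\Pi$ be $K$-invariant and $n\ge n_0(f,J)$. If $\gamma_l\le2^{-s_l}$ with $0\le s_l\le\lambda$ for all $l<L$, then*
$$R_n(f,\Pi)\ge\sum_{l<L}s_l-L\log(2KL)-3 .$$

*Proof.* Put $\omega=(2KL)^L2^{-\sum s_l}$. Let $A$ be the set of arrays for which, for every $l<L$, the masses of $q$ and $f$ on level $l+1$ have total variation distance at most $\lambda^2\Delta_l$. We first show that $\Pi(A)\le2\omega$.

For every array,
$$f(\Gamma_z)\big(\theta_z(f)-\theta_z\big)=(1-\theta_z)\,(f-q)(\Gamma_{z0})-\theta_z\,(f-q)(\Gamma_{z1}).$$
For $\theta\in A$ this gives
$$\sum_{\ell(z)=l}f(\Gamma_z)\,|\theta_z-\theta_z(f)|\le2\lambda^2\Delta_l .$$
Call $x$ *good* for $\theta$ if $\theta_{x_{1:l}}\in I_l(x)$ for all $l<L$. By Markov's inequality and a union bound, for each $\theta\in A$ the points that are not good have $f$-mass at most $4\lambda^{-2}$.

Let $B$ be the set of $x\in J$ with $G(I_l(x))\le2L\,2^{-s_l}$ for all $l<L$. Markov's inequality gives $|B|\ge|J|/2$, so $f(B)\ge\frac12|J|\inf_Jf$. For large $n$ and every $\theta\in A$, the good points therefore carry at least half of $f(B)$. By Fubini's theorem and (2),
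$$\tfrac12f(B)\,\Pi(A)\le\int_B\Pi[x\text{ is good}]\,f(x)\,dx\le f(B)\,\omega .$$

Now put $\eta=2^{-\lambda^3}$, which is at most $\omega$. For each $l<L$, test the level-$(l+1)$ counts against $f$, with $k=2^{l+1}$ and $\varepsilon=\lambda^2\Delta_l$. Omit the test if $\varepsilon\ge1$, since the corresponding condition in $A$ is then vacuous. Condition (3) holds for large $n$, uniformly in $l$.

Under $f^n$, all tests accept with probability at least $1-L\eta$. Under $P^n_\Pi$, they all accept with probability at most $\Pi(A)+\eta\le3\omega$. Data processing yields
$$R_n(f,\Pi)\ge(1-L\eta)\log\frac1{3\omega}-1 .$$
Since $\log(1/\omega)\le2\lambda^2$ and $L\eta\lambda^2\to0$, the claim follows. ∎

**Two sums.** Put $b_l(\alpha)=\big(\frac\lambda2-(\alpha+\frac14)l\big)_+$. This is the number of bits needed to locate a split in a range of length $2^{-\alpha l}$ to precision $\Delta_l$. Comparison with integrals gives
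$$\sum_{l\ge0}b_l(\alpha)=\frac{\lambda^2}{8\alpha+2}+O(\lambda),\qquad
\sum_{l\ge0}\min\{l,b_l(1)\}=\frac{2\lambda^2}{45}+O(\lambda).\tag{4}$$
The first is the area of a triangle with base $2\lambda/(4\alpha+1)$ and height $\lambda/2$. The second has base $2\lambda/5$ and height $2\lambda/9$. Restricting either sum to $l<L$ changes it by $O(1)$.

**Proof of Theorem 2(a).** Choose a cell $J$ such that, on a neighbourhood of its closure, $f$ is positive and $C^2$ and $(\ln f)''$ does not vanish. For $h=2^{-l}$ let $F_h(x)=\frac2h\int_x^{x+h/2}f$. The split $\vartheta(x)$ of the interval $[x,x+h)$ satisfies
$$\ln\frac{\vartheta(x)}{1-\vartheta(x)}=\ln F_h(x)-\ln F_h(x+h/2).$$
The derivative of the right side is $-\frac h2(\ln F_h)''(\xi)$ for some $\xi\in[x,x+h/2]$. As $h\to0$, we have $F_h\to f$ in $C^2$ near $J$ and $\vartheta\to\frac12$ uniformly on $J$. So for all sufficiently large $l$, the function $\vartheta$ is monotone on $J$ with $|\vartheta'|\ge ch$.

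The splits of the $|J|/h$ level-$l$ cells in $J$ are thus at least $ch^2$ apart. Any number is within $r_l$ of at most $1+2r_l/(ch^2)$ of them. Integrating this count against $G$ gives
$$\gamma_l\le C(h+r_l/h)\le2C\lambda^5\,2^{-\min\{l,\ \lambda/2-5l/4\}} .$$
Enlarging $C\ge1$ covers the finitely many small $l$. Since also $\gamma_l\le1$, Lemma 6 applies with
$$s_l=\big(\min\{l,b_l(1)\}-\log(2C\lambda^5)\big)_+ .$$
The second sum in (4) completes the proof. ∎

**Lemma 7.** *Let $V\subset\mathbb R^d$ be a bounded open box. Let $f_t$, $t\in V$, be densities bounded away from zero on a cell $J$, with splits that are $C^1$ in $t$. Suppose that for some coordinate $i$ and some $c>0$,*
$$|\partial_{t_i}\theta_z(f_t)|\ge c\,2^{-\alpha\ell(z)}\quad\text{for all }t\in V\text{ and }\Gamma_z\subseteq J .$$
*Then every $K$-invariant prior has $R_n(f_t,\Pi)\ge\frac{\lambda^2}{8\alpha+2}-O(\lambda\log\lambda)$ for almost every $t\in V$.*

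*Proof.* Let $l_0$ be the level of $J$, and let $\Gamma_z\subseteq J$ have level $l$. The split $\theta_z(f_t)$ is monotone in $t_i$. Hence, for every number $y$, the set of $t\in V$ with $|\theta_z(f_t)-y|\le r_l$ has volume at most $Cr_l2^{\alpha l}$. Integrating over $y\sim G$ and averaging over $z$ gives
$$\int_V\gamma_l(t)\,dt\le Cr_l2^{\alpha l}.$$
Outside a set of volume $2C\lambda^{-2}$, we therefore have
$$\gamma_l(t)\le\lambda^3r_l2^{\alpha l}=\lambda^8\,2^{-(\lambda/2-(\alpha+1/4)l)}\qquad(l_0\le l<L).$$
By the Borel–Cantelli lemma, almost every $t$ satisfies this for all sufficiently large $n=2^k$. Apply Lemma 6 with $s_l=(b_l(\alpha)-8\log\lambda)_+$ for $l\ge l_0$ and $s_l=0$ otherwise, and use (4). Monotonicity of $R_n$ extends the bound to all $n$. ∎

**Proof of Theorem 3(a).** Let $t_0$ have nonzero Fisher information. Scores have mean zero, so some score $S=\partial_{t_i}\ln f_t$ is nonconstant in $x$ at $t_0$. Choose a box $V\ni t_0$ with compact closure in $T$, and a cell $J$, such that $|\partial_xS|\ge c>0$ on $V\times J$. For $\Gamma_z\subseteq J$,
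$$\partial_{t_i}\ln\frac{\theta_z(f_t)}{1-\theta_z(f_t)}=E_t[S\mid\Gamma_{z0}]-E_t[S\mid\Gamma_{z1}].$$
Let $x_z$ be the midpoint of the cell. The difference $S(x)-S(x_z)$ has opposite signs on the two halves, and absolute value at least $c|x-x_z|$. The densities $f_t$, $t\in V$, are uniformly bounded above and below. So the right side has absolute value at least $c'2^{-\ell(z)}$, and $\theta_z(1-\theta_z)$ is bounded below. Lemma 7 applies with $\alpha=1$. Countably many such boxes cover almost all of $T$. ∎

**Proof of Theorem 4(b).** For $0<t<\frac14$ take $\theta_z=\frac12+t2^{-\alpha\ell(z)}$, that is,
$$f_t(x)=\prod_{l\ge0}\big(1+(-1)^{x_{l+1}}\,2t\,2^{-\alpha l}\big).$$
The logarithm of the $l$-th factor is at most $2^{-\alpha l}$ in absolute value, so all $f_t$ lie in one class $\mathcal F(\alpha,M)$. Lemma 7 applies with $J=\Gamma$.

Also $|\partial_t\ln f_t|\le4\sum_l2^{-\alpha l}$. Hence $f_s(D)/f_t(D)$ is bounded below for $|s-t|\le1/n$. The uniform mixture $Q$ over the parameter thus has $R_n(f_t,Q)\le\lambda+O(1)$. ∎

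## 5 INFINITE TREES FROM FINITE ONES

**Motivation.** Bound (2) charges the prior once per level. We now show that this charge suffices for an entire finite tree, although level $l$ has $2^l$ splits.

Call a law $G$ on $(0,1)$ *admissible* if it has mean $\frac12$ and $G\{\frac12\}\ge\frac12$. A finite array $a=(a_z)_{\ell(z)<L}$, with $L\ge1$, defines a level-$L$ histogram density $q_a$.

**Lemma 8 (embedding).** *Let $G$ be admissible, and suppose $G\{a_z\}\ge g_l>0$ whenever $\ell(z)=l<L$. There is an exactly invariant prior $\Pi_a$ with root law $G$ such that, for every $n$,*
$$P^n_{\Pi_a}(dD)\ \ge\ 8^{-\max\{L,m(D)\}}\Big(\prod_{l<L}g_l\Big)\,q_a(D)\,dD .$$

*Proof.* Fix $m\ge L$, and let $Z$ be the set of strings of length less than $m$. Extend $a$ to $Z$ by splits $\frac12$, and put $g_l=\frac12$ for $L\le l<m$.

A *block* is a random array $(A_z)_{z\in Z}$ with independent levels. With probability $g_l$, its entire level $l$ is copied from $a$. Otherwise the entries on that level are drawn independently from the laws $(G-g_l\delta_{a_z})/(1-g_l)$. Every $A_z$ then has law $G$.

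For each bit $b$, the map $z\mapsto zb$ injects the strings of length less than $m-1$ into $Z$. Extend it to a permutation $\pi_b$ of $Z$.

For $z\in Z$ define a prior $\Pi^{(z)}$ by giving the root the state $z$ and a block, and continuing as follows:

- A node with state $y$ and block $A$ has split $A_y$.
- Its child $b$ has state $\pi_b(y)$.
- Both children inherit $A$ if $\ell(y)<m-1$. Otherwise each receives its own fresh, independent block.

Under $\Pi^{(z)}$ the root split is $A_z$. The subarray $\theta_{b*}$ uses only deeper levels of $A$ and fresh blocks. Therefore
$$(\theta_\epsilon,\theta_{b*})\sim G\otimes\Pi^{(\pi_b(z))}.\tag{5}$$
Since $\pi_b$ is a permutation, $\Pi_{a,m}=|Z|^{-1}\sum_z\Pi^{(z)}$ is exactly invariant with root law $G$. Iterating (5) also shows that, under every $\Pi^{(z)}$, the splits along a branch are i.i.d. with mean $\frac12$. So the mean of $q$ under $\Pi^{(z)}$ is the uniform distribution.

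Under $\Pi_{a,m}$, consider the event that the root state is $\epsilon$ and the root block equals $a$. Its probability is at least $4^{-m}\prod_{l<L}g_l$. Given this event, the level-$m$ masses are those of $q_a$, and the subtrees at level $m$ are independent with uniform means. On any product of $n$ distinct level-$m$ cells, the conditional mean of $q^n$ is thus $q_a(D)\,dD$.

Finally set $\Pi_a=\sum_{m\ge L}2^{-(m-L+1)}\Pi_{a,m}$. Each weight is at least $2^{-m}$. For each $D$, retain the term $m=\max\{L,m(D)\}$. ∎

**The separation level.** If $f\le M$, then
$$\sum_{\ell(z)=l}E[n_z(n_z-1)]\le n^2M2^{-l}=M\Delta_l^{-4}.\tag{6}$$
In particular $P[m(D)>l]\le n^2M2^{-l}$, so $E\,m(D)\le2\lambda+O_M(1)$.

Let $\mu$ be a finitely supported law on arrays that all satisfy the hypothesis of Lemma 8 with the same $G$, $L$ and $g_l$. Write $P_\mu=\sum_a\mu(a)q_a^n$ and $\Pi_\mu=\sum_a\mu(a)\Pi_a$. Then $\Pi_\mu$ is exactly invariant, and
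$$R_n(f,\Pi_\mu)\le\mathrm{KL}(f^n\|P_\mu)+\sum_{l<L}\log\frac1{g_l}+3L+6\lambda+O_M(1).\tag{7}$$

**Random rounding.** Fix $n$, $\alpha$ and $M$. From now on put $L=\lceil\lambda/\alpha\rceil$ and $\kappa=1/(2M^2)$. Every $f\in\mathcal F(\alpha,M)$ satisfies
$$\theta_z(f)\in[\kappa,1-\kappa],\qquad|\theta_z(f)-\tfrac12|\le M^22^{-\alpha\ell(z)}.\tag{8}$$
Let $j_l$ be the smallest integer with $2^{-j_l}\le\min\{\Delta_l,\kappa/2\}$. Round each split of $f$ on a level $l<L$ to a neighbouring multiple of $2^{-j_l}$. Do this independently at each node, with probabilities that preserve the mean. Let $\mu_f$ be the law of the resulting array.

**Lemma 9.** *There is a constant $C_M$ such that $\mathrm{KL}(f^n\|P_{\mu_f})\le C_ML$ for all $f\in\mathcal F(\alpha,M)$.*

*Proof.* For any level $k$, the histogram $f_k$ of $f$ satisfies
$$n\,\mathrm{KL}(f\|f_k)\le2n\!\int\!\frac{(f-f_k)^2}{f_k}\le2nM^32^{-2\alpha k}.\tag{9}$$
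For $k=L$ this is at most $2M^3$. It remains to bound $E\ln(f_L(D)/P_{\mu_f}(D))$. By independence of the roundings, this is a sum over nodes.

Consider a node with true split $\theta$, rounded split $a$ and mesh $\varepsilon=2^{-j_l}$. Given $n_z=k$, its contribution is $-E\ln r$, where
$$r=E_a\Big[\Big(\frac a\theta\Big)^i\Big(\frac{1-a}{1-\theta}\Big)^{k-i}\Big],\qquad i\sim\mathrm{Bin}(k,\theta).$$
For $k\le1$ we have $r=1$, because the rounding is unbiased. For $k\ge2$ put $v=k\varepsilon^2/\kappa^2$. Jensen's inequality and $\ln(1+y)\ge y-y^2$, valid for $|y|\le\frac12$, give $\ln r\ge-v$. If $v\ge1$, the contribution is therefore at most $v^2$.

If $v<1$, then $r\ge1/e$. Using $Er=1$ and $r-1-\ln r\le(r-1)^2/r$, we get $-E\ln r\le e\,(Er^2-1)$. Let $a'$ be an independent copy of $a$, and put
$$Y=\frac{(a-\theta)(a'-\theta)}{\theta(1-\theta)} .$$
Then $EY=0$ and $|Y|\le v/k$. The binomial theorem gives
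$$Er^2-1=E(1+Y)^k-1\le e^v-1-v\le v^2 .$$

In every case the contribution is at most $2e\,k(k-1)\Delta_l^4/\kappa^4$. By (6), each level contributes at most $2eM/\kappa^4$. ∎

**A common root law.** Define
$$G_0=\tfrac12\delta_{1/2}+c\sum_{j\ge2}\ \sum_{0<|i|<2^{j-1}}\frac1{j^3|i|}\,\delta_{1/2+i2^{-j}} .$$
The total weight of the double sum is finite, and $c$ normalizes $G_0$. This law is symmetric about $\frac12$, hence admissible.

By (8), a rounded split on level $l$ has the form $\frac12+i2^{-j_l}$ with $|i|\le1+M^22^{j_l-\alpha l}$. Also $2^{j_l}\le2\max\{1/\Delta_l,2/\kappa\}$. Every possible rounded value therefore satisfies
$$\log\frac1{G_0\{a_z\}}\le b_l(\alpha)+O_M(\log\lambda).\tag{10}$$

**Proof of Theorem 2(b).** For $l\ge0$ and $j\ge2$, collect the multiples of $2^{-j}$ in $(0,1)$ that neighbour a level-$l$ split of $f$, together with their mirror images about $\frac12$. There are at most $4\cdot2^l$ such points. So there is an admissible law $G_1$ that, for all $l$ and $j$, gives each of them mass at least $c'(l+1)^{-2}j^{-2}2^{-l}$.

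Take $G=\frac12(G_0+G_1)$ and $\alpha=1$. By (10), the arrays in the support of $\mu_f$ admit
$$\log(1/g_l)\le\min\{l,b_l(1)\}+O(\log\lambda).$$
Now (7), Lemma 9 and (4) give the claimed bound for a prior that depends on $n$. These priors have the same root law. Their mixture over $n\ge4$, with weights proportional to $n^{-2}$, is exactly invariant and costs a further $2\lambda+O(1)$ bits. ∎

**Proof of Theorem 4(a).** Fix $n$, $\alpha$ and $M$. Only finitely many arrays arise by rounding members of $\mathcal F(\alpha,M)$. Let $\mu$ range over the simplex of laws on these arrays. For each $f\in\mathcal F(\alpha,M)$ with $R_n(f,Q)<\infty$, the function
$$\varphi_f(\mu)=\mathrm{KL}(f^n\|P_\mu)-R_n(f,Q)$$
is convex. It is also continuous, because the finitely many $q_a$ are bounded above and below. We claim that one $\mu$ satisfies $\varphi_f(\mu)\le C_ML$ for all these $f$.

Let $\rho$ be a finitely supported law on such densities. Put $\bar P=\sum\rho(f)f^n$ and $\bar\mu=\sum\rho(f)\mu_f$. For any probability measure $P$,
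$$\sum\rho(f)\,\mathrm{KL}(f^n\|P)=\sum\rho(f)\,\mathrm{KL}(f^n\|\bar P)+\mathrm{KL}(\bar P\|P).$$
Apply this to $P_{\bar\mu}$ and to $Q_n$. Joint convexity of KL and Lemma 9 give
$$\sum\rho(f)\varphi_f(\bar\mu)=\mathrm{KL}(\bar P\|P_{\bar\mu})-\mathrm{KL}(\bar P\|Q_n)\le\sum\rho(f)\,\mathrm{KL}(f^n\|P_{\mu_f})\le C_ML .$$
By the minimax theorem, any finitely many of the closed sets $\{\varphi_f\le C_ML\}$ have a common point. Compactness of the simplex proves the claim.

Use this $\mu$ in (7), with root law $G_0$. By (10) and (4), the resulting prior $\Pi_{n,\alpha,M}$ satisfies
$$R_n(f,\Pi_{n,\alpha,M})\le R_n(f,Q)+\frac{\lambda^2}{8\alpha+2}+O_M(\alpha^{-1}\lambda\log\lambda)$$
on all of $\mathcal F(\alpha,M)$.

Mix these priors over $n\ge4$, $M\in\mathbb N$ and $\alpha\in\{\frac1n,\frac2n,\dots,1\}$, with weights proportional to $n^{-3}M^{-2}$. The mixture is exactly invariant, since all components have root law $G_0$. Given a real $\alpha$ and $n\ge1/\alpha$, use the component with $\lceil M\rceil$ and $\alpha'=\lfloor\alpha n\rfloor/n\ge\alpha/2$. Its class contains $\mathcal F(\alpha,M)$. Its weight costs $3\lambda+O_M(1)$ bits, and replacing $\alpha$ by $\alpha'$ costs at most $2\lambda^2/n$ in the leading term. ∎

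**Proof of Theorem 3(b).** Let $Q$ mix the $f_t$ with a positive continuous density on $T$. Locally, $\ln f_t(x)$ is Lipschitz in $t$, uniformly in $x$. Restricting the mixture to a ball of radius $1/n$ around $t$ gives $R_n(f_t,Q)\le d\lambda+O(1)$. Each $f_t$ lies in some $\mathcal F(1,M)$, so Theorem 4(a) applies with $\alpha=1$. ∎

**Priors on finite trees.** For any $K>1$, all three upper bounds are also attained by $K$-invariant priors on histograms. Put $u=1/K$. Draw an independent height $H$ with $P[H\ge m]=(1-u)^m$, and reset all splits on levels $l\ge H$ to $\frac12$. Under the resulting prior $\Pi'$, the pair $(\theta_\epsilon,\theta_{b*})$ has law
$$u\,\delta_{1/2}\otimes\Pi_u+(1-u)\,G\otimes\Pi' .$$
Since $\Pi_u\le\Pi'/u$, this prior is $K$-invariant. In the proof of Lemma 8, condition also on the value of $H\ge m$. The subtrees at level $m$ remain independent with uniform means. The bound loses a factor $(1-u)^m$, which adds only $O(\lambda)$ to the redundancy.

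## 6 THE ALGORITHM

**A simpler model.** Exact invariance is also compatible with fast exact inference, at a weaker rate. Draw $\rho_0,\rho_1,\dots$ independently and uniformly from $[0,1]$. Given these, each split on level $l$ is independently uniform with probability $\rho_l$, and equal to $\frac12$ otherwise.

This is a spike-and-slab Pólya tree [CM21] with one learned weight per level, a device familiar from wavelet shrinkage [JS05]. It has no tuning parameters. It is exactly invariant, because the levels are independent and each subtree has the same description as the whole tree.

**What the algorithm computes.** Let $w_z=2^{-n_z}(n_z+1)!/(n_{z0}!\,n_{z1}!)$ be Hutter's weight, so that
$$1/w_z=\int_0^1(2\theta)^{n_{z0}}(2-2\theta)^{n_{z1}}\,d\theta .$$
Nodes with $n_z\le1$ have $w_z=1$. For distinct data points, the evidence density is therefore the finite product
$$p(D)=\prod_{l<m(D)}\ \int_0^1\prod_{\ell(z)=l,\ n_z\ge2}\Big(1-\rho+\frac\rho{w_z}\Big)\,d\rho .\tag{11}$$

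```
LevelTree(D)
  p = 1
  S = {root} if n >= 2, else {}
  while S is not empty
      divide the data in each z in S between z0 and z1
      expand the product over z in S of (1 - rho + rho/w_z)
          as the sum over k of c_k rho^k
      p = p * (sum over k of c_k/(k+1))
      S = children of nodes in S that hold at least two points
  return p
```

The predictive density is $p(D,x)/p(D)$.

**Proposition 10.** *For data from a bounded density, LevelTree computes the exact evidence in $O(n\log^2n)$ expected arithmetic operations. For $f\in\mathcal F(\alpha,M)$, the prior has redundancy $O\big(n^{1/(2\alpha+1)}\lambda^{2\alpha/(2\alpha+1)}\big)$.*

*Proof.* Let $N_l$ be the number of factors on level $l$. By (6),
$$E\sum_lN_l\le\sum_l\min\{2^l,n^2M2^{-l}\}=O(n).$$
Multiplying the factors by divide and conquer with the FFT takes $O(N_l\log^2n)$ operations. Dividing the data takes $O(n\,m(D))$ operations in total. This proves the time bound.

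Fix a level $k$. In the expansion of each integrand in (11), keep only $\rho^{N_l}\prod_zw_z^{-1}$ if $l<k$, and only $(1-\rho)^{N_l}$ if $l\ge k$. Both powers integrate to at least $1/(n+1)$. Since binomial probabilities are at most one, every node and every $\theta$ satisfy
$$1/w_z\ge(2\theta)^{n_{z0}}(2-2\theta)^{n_{z1}}/(n+1).$$
Taking $\theta=\theta_z(f)$ gives $p(D)\ge f_k(D)\,(n+1)^{-2^k-m(D)}$. With (9),
$$R_n(f,\Pi)\le2nM^32^{-2\alpha k}+\big(2^k+E\,m(D)\big)\log(n+1).$$
Choose $2^k\asymp(n/\lambda)^{1/(2\alpha+1)}$. ∎

## 7 DISCUSSION

For positive $C^2$ densities whose logarithm is not affine, the redundancy of the tree mixture can be reduced from at least order $n^{1/3}$ to $\frac2{45}\log^2n$ while making its scale invariance exact. No prior satisfying (1), for any fixed $K$, has a smaller leading term. The polynomial loss of the tree mixture is already forced by its exchange symmetry.

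The $\log^2n$ term comes from requiring invariance of the *posterior*. Suppose one asks only that $\theta_{b*}$ have law $\Pi$. In Lemma 8, each level of a block may then copy either $a$ or $1-a$, with equal probability. The proof goes through with $g_l=\frac12$, and the additional cost in Theorem 4(a) falls to $O(\log n)$.

Our bounds concern cumulative loss, and the upper bounds assume densities bounded away from zero. We have not determined the price for the exponential densities $ce^{tx}$, whose splits are constant on each level. It also remains open whether the optimal constants can be attained by a prior that admits exact inference in nearly linear time.
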